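\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator{\expop}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Tunstall Codes Minimize I-Divergence Among\\ All Uniquely Decodable Matchers for\\ Binary Targets With Odds up to 3:1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed-to-variable length distribution matcher with one codebook is reversible if and only if the codebook is uniquely decodable. Tunstall codes are known to minimize the informational divergence among prefix-free codebooks. This does not settle the question for all reversible matchers, because a uniquely decodable code cannot always be rearranged into a prefix-free one. It is shown that for a memoryless binary target with $q_0\geq q_1\geq q_0^5$, in particular for $\frac12\leq q_0\leq\frac34$, the Tunstall code minimizes the divergence per block among all uniquely decodable codes, at every block length. Equivalently, for equiprobable words and two letters whose cost ratio is at most five, no uniquely decodable code is cheaper than the best prefix-free code. For the divergence per output bit, the algorithm of Amjad and B\"ocherer is shown to be optimal among uniquely decodable codes at every block length if $q_1\leq q_0\leq 2^{4/3}q_1$. For more strongly biased targets, exact optimality remains open. If $\log q_1/\log q_0$ is irrational, the asymptotic gain over Tunstall coding is shown to be less than $0.37$ bits per block.
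\end{abstract}

\section{Introduction}

A distribution matcher turns uniformly distributed bits into symbols that imitate a target distribution, in such a way that the bits can be recovered. Amjad and B\"ocherer \cite{amjad} studied binary \emph{fixed-to-variable length} (f2v) matchers with prefix-free codebooks. They proved that Tunstall coding \cite{tunstall} minimizes the informational divergence (I-divergence), and they gave an iterative algorithm for the I-divergence per output bit. Liu \emph{et al.} \cite{liu} extended the first result to larger alphabets by using Varn codes \cite{varn,golinyoung}, again for prefix-free codebooks. To recover the input, however, unique decodability is enough. We ask whether this larger class contains better matchers.

Minimizing I-divergence is a coding problem with unequal letter costs, and for such costs the prefix condition is a real restriction. Carter and Gill \cite{carter} conjectured that the letters in the words of any uniquely decodable code can be permuted to give a prefix-free code. Shor \cite{shor} disproved this, and Cordero \cite{cordero} found further counterexamples. Recently, De Felice \emph{et al.} \cite{defelice} presented a finite maximal code that is strictly cheaper than every prefix-free code for the letter costs $1$ and $5$ and suitable nonuniform word probabilities. A weak form of the conjecture was studied by Kraizberg \cite{kraizberg}, but it does not preserve the number of codewords.

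The codewords of a matcher are equiprobable. We show that in this case prefix-free codes are optimal for all cost ratios up to and including five. We know of no earlier optimality result for equiprobable words and unequal costs that covers all uniquely decodable codes.

\subsection{Uniquely Decodable Matchers}

A f2v matcher with block length $m\geq1$ maps the $N=2^m$ input blocks to the words of a set $\X\subset\{0,1\}^*$ of size $N$ and outputs their concatenation. Denote by $\X^*$ the set of all concatenations of codewords, including the empty word $\eps$. The code $\X$ is \emph{uniquely decodable} (UD) if each element of $\X^*$ has only one factorization into codewords. For example,
\begin{align}
00\mapsto 00,\quad 01\mapsto 10,\quad 10\mapsto 11,\quad 11\mapsto 110
\end{align}
is UD, although it is neither prefix-free nor suffix-free.

The target is $Q=(q_0,q_1)$, labeled so that $0<q_1\leq q_0<1$. Following \cite{amjad}, we call $Q$ a \emph{weighted distribution} when we do not require $q_0+q_1=1$. For a word $w$, let $Q(w)$ be the product of the weights of its letters. Let $U_\X$ be the uniform distribution on $\X$ and let $\expop_\X(L)$ be the average codeword length. The I-divergence per block is
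\begin{align}
\kl(U_\X\Vert Q)=\sum_{w\in\X}\frac1N\log_2\frac{1/N}{Q(w)}.\label{eq:div}
\end{align}
For prefix-free codes, this is the objective of \cite{amjad}. It has the same meaning for UD codes: $k$ input blocks give a uniform distribution on $N^k$ distinct strings, whose I-divergence is $k$ times \eqref{eq:div}. We want to minimize \eqref{eq:div} and $\kl(U_\X\Vert Q)/\expop_\X(L)$ over all UD codes of size $N$.

\subsection{Letter Costs and Tunstall Codes}

Give the letter $0$ the cost $1$ and the letter $1$ the cost $\beta$, where
\begin{align}
\beta:=\frac{\log q_1}{\log q_0}\geq1,\qquad \tau:=1+\beta.
\end{align}
Let $c(w)$ be the cost of a word and let $c(\X)=\sum_{w\in\X}c(w)$. Since $Q(w)=q_0^{c(w)}$, we have
\begin{align}
\kl(U_\X\Vert Q)=\frac{c(\X)}{N}\log_2\frac1{q_0}-\log_2N.\label{eq:cost}
\end{align}
Let $p\in[\frac12,1)$ be the solution of $p+p^\beta=1$. McMillan's inequality \cite[Thm.~2.4.5]{bpr} states that every UD code satisfies
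\begin{align}
\sum_{w\in\X}p^{c(w)}\leq1.\label{eq:mcmillan}
\end{align}

List all binary words as $u_1,u_2,\dotsc$ in order of nondecreasing cost. The Tunstall code $\T$ of size $N$ is the set of leaves of the complete tree with branching nodes $u_1,\dotsc,u_{N-1}$. Splitting a leaf $u$ increases the total cost by $c(u)+\tau$, as in the proof of \cite[Prop.~1]{amjad}. Hence $c(\T)=\sum_{k<N}[c(u_k)+\tau]$. Write $x^+=\max\{x,0\}$ and define
\begin{align}
G(t):=t+\sum_u\bigl(t-\tau-c(u)\bigr)^+.
\end{align}
Here and below, $\sum_u$ runs over all binary words, including $\eps$. For every real $t$, we get
\begin{align}
Nt-c(\T)=t+\sum_{k<N}[t-\tau-c(u_k)]\leq G(t),\label{eq:tunstall}
\end{align}
with equality for $t=t_N:=\tau+c(u_{N-1})$.

\subsection{Outline}

In Sec.~\ref{sec:condition}, we use \eqref{eq:mcmillan} to reduce the optimality of $\T$ to an inequality in which only words from a short range of costs matter. In Sec.~\ref{sec:extensions}, we show how the words of a UD code can be extended on both sides without collisions. These two tools give our main result in Sec.~\ref{sec:main}: $\T$ is optimal among UD codes if $\beta\leq5$. Sec.~\ref{sec:perbit} treats the I-divergence per bit. In Sec.~\ref{sec:biased}, we turn to larger $\beta$. There we do not prove optimality, but we restrict the form of a better code and, for irrational $\beta$, we bound its asymptotic gain.

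\section{A Sufficient Condition for Optimality}\label{sec:condition}

Define
\begin{align}
f(x):=x-p^{1-x}.
\end{align}
The function $f$ is concave with $f(1)=0$ and $f'(1)=1+\ln p>0$. Thus $f(x)\leq0$ for $x\leq1$. From $1-p=p^\beta$ we get
\begin{align}
f(x)-f(x-1)=1-p^{\tau-x}.\label{eq:diff}
\end{align}
We will count words with the weight function
\begin{align}
\omega(x):=\begin{cases}
f(x),&1\leq x\leq2\\
1-p^{\tau-x},&2\leq x\leq\tau\\
0,&\text{otherwise.}
\end{cases}
\end{align}
By \eqref{eq:diff}, the first two cases agree at $x=2$ and $f(2)\geq0$. By concavity, $\omega\geq0$. Note also that $\omega(x)=0$ for $x\leq1$.

\begin{proposition}\label{prop:condition}
Let $\beta\geq1$.
\begin{itemize}
\item[i.] For all $x\geq1$,
\begin{align}
\sum_u\omega\bigl(x-c(u)\bigr)=G(x)-p^{1-x}.\label{eq:identity}
\end{align}
\item[ii.] Let $\X$ be a UD code of size $N$ and write $x_u:=t_N-c(u)$. Then $c(\X)\geq c(\T)$ holds if
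\begin{align}
\sum_{w\in\X}f(x_w)\leq\sum_u\omega(x_u).\label{eq:goal}
\end{align}
\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part i.} For $1\leq x\leq\tau$, words that contain a $1$ contribute nothing. The remaining sum telescopes by \eqref{eq:diff}, that is,
\begin{align}
\sum_{k\geq0}\omega(x-k)=f(x),\qquad 1\leq x\leq\tau.\label{eq:telescope}
\end{align}
Since $G(x)=x$ in this range, \eqref{eq:identity} holds. For $x>\tau$, both sides of \eqref{eq:identity} satisfy $F(x)=F(x-1)+F(x-\beta)$. This follows by sorting the nonempty words by their first letter and using $p+p^\beta=1$. As $x-1\geq x-\beta>1$, induction on $\lceil x\rceil$ gives the claim.

\emph{Part ii.} By \eqref{eq:mcmillan}, \eqref{eq:goal} and \eqref{eq:identity},
\begin{align}
Nt_N-c(\X)&=p^{1-t_N}\sum_{w\in\X}p^{c(w)}+\sum_{w\in\X}f(x_w)\nonumber\\
&\leq p^{1-t_N}+\sum_u\omega(x_u)=G(t_N).
\end{align}
By \eqref{eq:tunstall}, the right-hand side equals $Nt_N-c(\T)$.
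\end{IEEEproof}

The benefit of subtracting the McMillan sum is that $f$ is positive only on a bounded interval. Very cheap codewords can therefore be ignored in \eqref{eq:goal}. The next proposition shows that for $\beta\leq5$, a few values of $\omega$ pay for each remaining codeword. Define
\begin{align}
h(y)&:=\tfrac34\min\{y^+,1\},\\
W(x)&:=\omega(x)+\omega(x-2)+\omega(x-4)-h(x-\tau).\label{eq:W}
\end{align}

\begin{proposition}\label{prop:estimates}
Let $1\leq\beta\leq5$. For all real $x$,
\begin{align}
W(x)+W(x-1)&\leq\sum_{k=0}^4\omega(x-k),\label{eq:pair}\\
W(x)&\leq\sum_{k=0}^3\omega(x-k).\label{eq:single}
\end{align}
If $f(x)>0$, then also
\begin{align}
f(x)\leq W(x)+W(x-1)+\omega(x-\beta)+\omega(x-\tau).\label{eq:cover}
\end{align}
\end{proposition}
\begin{IEEEproof}
From $p+p^5\leq1$ we get $p<0.76$, so $f'(1)<\frac34$. Since $f$ is concave and $\omega$ decreases on $[2,\tau]$,
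\begin{align}
\omega(z)\leq h(z-1)\quad\text{for all }z.\label{eq:omegah}
\end{align}
Put $y=x-\tau$ and $h_k=h(y-k)$. Because $\tau\leq6$ and $h$ is nondecreasing, \eqref{eq:omegah} gives
\begin{align}
\omega(x-5-k)\leq h_k,\qquad k\geq0.\label{eq:tail}
\end{align}

\emph{Proof of \eqref{eq:pair}.} We have
\begin{align}
W(x)+W(x-1)=\sum_{k=0}^5\omega(x-k)-h_0-h_1,\label{eq:Wsum}
\end{align}
and $\omega(x-5)\leq h_0$ by \eqref{eq:tail}.

\emph{Proof of \eqref{eq:single}.} We must show that
\begin{align}
\omega(x-4)\leq\omega(x-1)+\omega(x-3)+h(y).\label{eq:single2}
\end{align}
If $x\leq5$, the left-hand side is zero. If $y\geq1$, it is at most $\frac34=h(y)$. So let $5<x<\tau+1$. Then $\beta>3$, which implies $p>\frac23$. Both $x-1$ and $x-3$ lie in $[2,\tau]$, so $\omega(x-1)=1-p^{1-y}$ and $\omega(x-3)=1-p^{3-y}$. Moreover, $\omega(x-4)\leq1-p^{4-y}$. For $x\geq6$ this is an equality, and for $x<6$ it follows from \eqref{eq:diff} and $f(x-5)\leq0$. Hence \eqref{eq:single2} follows from
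\begin{align}
p^{-y}\bigl[p+p^3(1-p)\bigr]\leq p^{-y}\leq1+\tfrac12y^+\leq1+h(y),
\end{align}
where we used $y<1$, $1/p<\frac32$ and the convexity of $y\mapsto p^{-y}$.

\emph{Proof of \eqref{eq:cover}.} We first locate $x$. Since $p^{3+\beta}=p^3(1-p)\leq\frac{27}{256}<\frac19$, we have
\begin{align}
f(\tau+3)=4+\beta-p^{-3-\beta}<0.
\end{align}
Next, let $r=p^\beta=1-p\leq\frac12$. From $-\ln p\geq r$ we get $\beta r\leq\ln\frac1r$. Thus $(1+2\beta)r^2\leq\frac14+\frac2e<1$, and
\begin{align}
f(\tau+\beta)=1+2\beta-r^{-2}<0.
\end{align}
By concavity, $f(x)>0$ implies $x>1$ and $y<\min\{3,\beta\}$.

Now consider the left-hand side of \eqref{eq:identity}. Words with two or more ones contribute nothing, because $x-2\beta<1$. There are $k+1$ words with a single one and $k$ zeros. Each contributes $\omega(y+1-k)$, which vanishes for $k\geq3$. On the right-hand side,
\begin{align}
G(x)-x&=y^++(y-1)^++(y-2)^+\nonumber\\
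&=\tfrac43(h_0+2h_1+3h_2).
\end{align}
Therefore \eqref{eq:identity} reads
\begin{align}
f(x)={}&\sum_{k\geq0}\omega(x-k)+\omega(y+1)+2\omega(y)\nonumber\\
&+3\omega(y-1)-\tfrac43(h_0+2h_1+3h_2).
\end{align}
By \eqref{eq:tail}, the terms with $k\geq6$ add up to at most $h_1+h_2$. By \eqref{eq:omegah}, $\omega(y)+3\omega(y-1)\leq h_1+3h_2$. Together with \eqref{eq:Wsum}, this gives
\begin{align}
f(x)&-W(x)-W(x-1)-\omega(y+1)-\omega(y)\nonumber\\
&\leq h_0+3h_1+4h_2-\tfrac43(h_0+2h_1+3h_2)\nonumber\\
&=\tfrac13(h_1-h_0)\leq0.
\end{align}
As $y+1=x-\beta$ and $y=x-\tau$, this is \eqref{eq:cover}.
\end{IEEEproof}

\section{Extending Codewords Without Collisions}\label{sec:extensions}

In a prefix-free code, the extensions of different codewords to the right never coincide. Karp's inequalities \cite{karp} express this fact. In a UD code, such extensions can coincide. We avoid this by attaching some words on the right and others on the left.

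Color each nonempty binary word blue or red. We call the coloring \emph{separating} for $\X$ if the following holds. Whenever $w,w'\in\X$, the word $e$ is blue or empty, and the word $e'$ is red or empty, each of the equations
\begin{align}
ew=w'e',\qquad ewe'=w'\label{eq:collision}
\end{align}
implies $e=e'=\eps$. We call a pair $(\B,\R)$ of sets of words \emph{admissible} if, for all words $d,r$ and all $e\neq\eps$,
\begin{align}
d,de\in\B&\;\Rightarrow\; e\text{ is blue},\\
r,er\in\R&\;\Rightarrow\; e\text{ is red}.
\end{align}
The coloring constructed below is based on the dangling suffixes of the Sardinas--Patterson test and on Sch\"utzenberger's stability criterion, see \cite[Ch.~2]{bpr}.

\begin{proposition}\label{prop:packing}
Let $\X$ be UD.
\begin{itemize}
\item[i.] There is a separating coloring for $\X$.
\item[ii.] If $(\B,\R)$ is admissible for a separating coloring, then the map $(d,w,r)\mapsto dwr$ is injective on $\B\times\X\times\R$.
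\end{itemize}
\end{proposition}
\begin{IEEEproof}
\emph{Part i.} Color $e\neq\eps$ blue if $ve\in\X^*$ for some $v\in\X^*$, and red otherwise. Let $e$ be blue or empty, so that $ve=v'$ for some $v,v'\in\X^*$. The two equations in \eqref{eq:collision} imply
\begin{align}
(vw')e'=v'w\quad\text{and}\quad(v'w)e'=vw',
\end{align}
respectively. In both cases $e'$ is not red, so $e'=\eps$. Then $ew=w'$ and $v'w=vw'$. The latter word has only one factorization, so its last codeword is $w=w'$. Hence $e=\eps$.

\emph{Part ii.} Suppose $dwr=d'w'r'$. By symmetry we may assume $d=d'e$, where $e$ is blue or empty. Then $ewr=w'r'$. Either $r'=e'r$ or $r=e'r'$, where $e'$ is red or empty. Cancelling the common suffix gives one of the equations \eqref{eq:collision}. Thus $e=e'=\eps$, and the two triples are equal.
\end{IEEEproof}

\section{Minimizing I-divergence Over UD Codes}\label{sec:main}

\begin{proposition}\label{prop:main}
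Let $Q$ be a weighted distribution with $1>q_0\geq q_1\geq q_0^5$, that is, $1\leq\beta\leq5$. For every $N\geq2$ and every UD code $\X$ of size $N$, the Tunstall code $\T$ of size $N$ satisfies $c(\T)\leq c(\X)$, and therefore
\begin{align}
\kl(U_\T\Vert Q)\leq\kl(U_\X\Vert Q).
\end{align}
\end{proposition}

The size $N$ need not be a power of two. If $Q$ is a distribution, the assumption is $\frac12\leq q_0\leq0.7548\ldots$

\begin{table}
\centering
\caption{Admissible pairs when the word $0$ is red}\label{tab:cases}
\begin{tabular}{lllll}
\toprule
$00$&$000$&$0000$&$\B$&$\R$\\
\midrule
red&red&red&$\{\eps\}$&$\{\eps,0,00,000,0000\}$\\
red&red&blue&$\{\eps,0000\}$&$\{\eps,0,00,000\}$\\
red&blue&any&$\{\eps,000\}$&$\{\eps,0,00\}$\\
blue&any&blue&$\{\eps,00,0000\}$&$\{\eps,0\}$\\
blue&red&red&$\{\eps,00\}$&$\{\eps,0,0000\}$\\
\midrule
blue&blue&red&$\{\eps,00\}$ or $\{\eps,000\}$&$\{\eps,0\}$\\
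\bottomrule
\end{tabular}
\end{table}

\begin{IEEEproof}
We verify \eqref{eq:goal}. We keep the numbers $x_u$ fixed and delete from $\X$ all words with $f(x_w)\leq0$. This does not decrease the left-hand side of \eqref{eq:goal}, and the code stays UD. Fix a separating coloring. Reversing all words and exchanging the two colors preserves costs, unique decodability and the separating property. We may thus assume that $0$ is red.

Choose an admissible pair $(\B,\R)$ from Table~\ref{tab:cases} and enlarge it as follows.
\begin{itemize}
\item If $1$ is blue, add $1$ to $\B$. Call $1w$ and $1w0$ the \emph{companions} of the codeword $w$.
\item If $1$ is red and $10$ is blue, add $1$ to $\R$ and $10$ to $\B$. The companions are $w1$ and $10w$.
\item If $1$ and $10$ are red, add both to $\R$. The companions are $w1$ and $w10$.
\end{itemize}
The pair stays admissible. Indeed, apart from relations with $\eps$, the only new relation is that $0\in\R$ is a suffix of $10\in\R$ in the third case, and there the difference $1$ is red. In every case, the companions of $w$ have the form $dwr$ with $d\in\B$ and $r\in\R$, and their costs are $c(w)+\beta$ and $c(w)+\tau$.

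\emph{First five rows of Table~\ref{tab:cases}.} For each $k\in\{0,\dotsc,4\}$, there are $d\in\B$ and $r\in\R$ with $dr=0^k$. Assign to $w$ the five corresponding words $dwr$ and its two companions. By Prop.~\ref{prop:packing}.ii, no word is assigned twice. The sum of $\omega(x_u)$ over the words $u$ assigned to $w$ is
\begin{align}
\sum_{k=0}^4\omega(x_w-k)+\omega(x_w-\beta)+\omega(x_w-\tau).
\end{align}
By \eqref{eq:pair} and \eqref{eq:cover}, this is at least $f(x_w)$. Since $\omega\geq0$, summing over $w$ gives \eqref{eq:goal}.

\emph{Last row of Table~\ref{tab:cases}.} Let $\Y=\{wr:w\in\X,\,r\in\R\}$, and let $\Z$ be the set of those companions $dwr$ that have $d\neq\eps$. We apply Prop.~\ref{prop:packing}.ii to both choices of $\B$. It shows that the words listed in $\Y$ and $\Z$ are all distinct, and that
\begin{align}
u\in\Y\;\Rightarrow\;00u\notin\Y\text{ and }000u\notin\Y.\label{eq:sparse}
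\end{align}
Give each word $u$ of the form $w$ or $w0$ with $w\in\X$ the \emph{charge} $W(x_u)$. Give each companion $u$ the charge $\omega(x_u)$. Every element of $\Y\cup\Z$ is charged exactly once. By \eqref{eq:cover}, the total charge is at least $\sum_{w\in\X}f(x_w)$. It remains to show that it is at most $\sum_u\omega(x_u)$.

Partition all binary words into chains $v,0v,00v,\dotsc$, where $v$ does not begin with $0$. By \eqref{eq:sparse}, two elements of $\Y$ in the same chain are either adjacent or at least four positions apart. So $\Y$ splits into maximal groups of adjacent elements, and each group is a singleton $\{u\}$ or a pair $\{u,0u\}$. Reserve the words $u,0u,0^2u,0^3u$ for a singleton and the words $u,0u,\dotsc,0^4u$ for a pair. The reserved sets are disjoint. They also avoid $\Z$: a reserved word lies in $\Y$ or begins with $0$, while a word of $\Z$ lies outside $\Y$ and begins with $1$.

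We claim that the charge of each group is at most the sum of $\omega(x_v)$ over its reserved words $v$. Write $x=x_u$. A singleton has the charge $W(x)$ or $\omega(x)$, so the claim follows from \eqref{eq:single} and $\omega\geq0$. For a pair, we need the bound $\sum_{k=0}^4\omega(x-k)$.
\begin{itemize}
\item For the charge $W(x)+W(x-1)$, this is \eqref{eq:pair}.
\item For $\omega(x)+W(x-1)$, apply \eqref{eq:single} at $x-1$.
\item For $W(x)+\omega(x-1)$ and for $\omega(x)+\omega(x-1)$, use \eqref{eq:W} and $h,\omega\geq0$.
\end{itemize}
Finally, each $u\in\Z$ has the charge $\omega(x_u)$. Adding up proves \eqref{eq:goal}. The proposition follows from Prop.~\ref{prop:condition}.ii and \eqref{eq:cost}.
\end{IEEEproof}

\section{Minimizing I-divergence Per Bit Over UD Codes}\label{sec:perbit}

Let $Q$ be a distribution, and let $\Delta$ be the least I-divergence per bit of a complete prefix-free code of size $2^m$. Algorithm~1 of \cite{amjad} finds a code that attains $\Delta$ \cite[Prop.~4]{amjad}. The code $\{0,1\}^m$ and \cite[Prop.~6]{amjad}, respectively, give
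\begin{align}
\Delta\leq-1-\tfrac12\log_2(q_0q_1),\qquad\Delta\leq\frac1m\log_2\frac1{q_1}.\label{eq:Delta}
\end{align}

\begin{proposition}\label{prop:perbit}
Suppose that
\begin{align}
4\Delta\leq\log_2(q_1/q_0^5).\label{eq:perbitcond}
\end{align}
Then every UD code $\X$ of size $2^m$ satisfies
\begin{align}
\frac{\kl(U_\X\Vert Q)}{\expop_\X(L)}\geq\Delta.
\end{align}
Condition \eqref{eq:perbitcond} holds
\begin{itemize}
\item[i.] for all $m\geq1$ if $q_0\leq2^{4/3}q_1$,
\item[ii.] for all $m\geq4\log(1/q_1)/\log(q_1/q_0^5)$ if $q_1>q_0^5$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
We use the reweighting of \cite[Prop.~2]{amjad}. Let $Q'=(q_0',q_1')=(q_02^\Delta,q_12^\Delta)$. For every code $\X$,
\begin{align}
\kl(U_\X\Vert Q')=\kl(U_\X\Vert Q)-\Delta\expop_\X(L).\label{eq:reweight}
\end{align}
Condition \eqref{eq:perbitcond} says that $q_1'\geq(q_0')^5$, that is, $(q_0')^4\leq q_1/q_0$. If $q_1<q_0$, this gives $q_0'<1$. If $q_1=q_0$, then $\Delta=0$ and $q_0'=\frac12$. So Prop.~\ref{prop:main} applies to $Q'$, and \eqref{eq:reweight} is minimized over UD codes by a complete prefix-free code. For such a code, \eqref{eq:reweight} is nonnegative by the definition of $\Delta$. This proves the first statement.

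Replacing $\Delta$ in \eqref{eq:perbitcond} by the first bound in \eqref{eq:Delta} gives the condition $3\log_2(q_0/q_1)\leq4$, which is i. The second bound gives ii.
\end{IEEEproof}

\section{Strongly Biased Targets}\label{sec:biased}

We now drop the assumption $\beta\leq5$. A UD code contains at most one word without ones. Every other word can be written uniquely as $0^iz0^j$, where the \emph{core} $z$ begins and ends with $1$. The \emph{section} of $\X$ at $z$ is
\begin{align}
\X_z:=\{(i,j):0^iz0^j\in\X\}.
\end{align}
A finite set $S$ of pairs is a \emph{bayonet code} if $\{0^i10^j:(i,j)\in S\}$ is UD. Each section of a UD code is a bayonet code, since substituting $z$ for $1$ turns an ambiguous string into one that is ambiguous for $\X$.

\subsection{A Necessary Condition for Better Codes}

We say that $S$ has the \emph{triangle property} if, for each $k\geq0$, it contains at most $k+1$ pairs with $i+j\leq k$. Perrin and Sch\"utzenberger \cite{perrin} conjectured that all bayonet codes have this property. Shor's code \cite{shor}, with $16$ pairs for $k=14$, is a counterexample.

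\begin{proposition}\label{prop:triangle}
Let $\beta\geq1$ be arbitrary. If all sections of a UD code $\X$ of size $N$ have the triangle property, then $c(\X)\geq c(\T)$.
\end{proposition}
\begin{IEEEproof}
We have $f(x)\leq\sum_{k\geq0}\omega(x-k)$ for all $x$. This is clear for $x\leq1$, and it is \eqref{eq:telescope} for $1\leq x\leq\tau$. For $x>\tau$, it follows by induction, since $f(x)\leq f(x-1)$ by \eqref{eq:diff}. The triangle property now gives
\begin{align}
\sum_{(i,j)\in\X_z}f(x_z-i-j)\leq\sum_{k\geq0}(k+1)\,\omega(x_z-k).
\end{align}
The right-hand side is the sum of $\omega(x_u)$ over all words $u$ with core $z$. In the same way, the words without ones pay for the codeword without ones, if there is one. Summing over all cores gives \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Average Length of Bayonet Codes}

Hansel \cite{hansel} bounded the size of a bayonet code in terms of its maximal word length. We need a bound in terms of the average length. Define
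\begin{align}
\ell(S):=\sum_{(i,j)\in S}\bigl(i+j+\tfrac12\bigr),\qquad\gamma:=\inf_S\frac{\ell(S)}{|S|^2},
\end{align}
where the infimum is over all nonempty bayonet codes. The prefix-free codes $\{0^i1:i<n\}$ show that $\gamma\leq\frac12$.

\begin{proposition}\label{prop:bayonet}
We have $\gamma\geq\frac49$.
\end{proposition}
\begin{IEEEproof}
Let $S$ be a bayonet code with $n=|S|\geq1$ and $\ell=\ell(S)$.

We first show that $\gamma>0$. Suppose that $n'$ pairs of $S$ have $i+j\leq k$. A concatenation of $r$ of the corresponding words is determined by $r+1$ runs of at most $2k$ zeros. Hence $(n')^r\leq(2k+1)^{r+1}$ for all $r$, and so $n'\leq2k+1$. At least $n/2$ pairs have $i+j+\frac12\leq2\ell/n$. Thus $n/2\leq4\ell/n$, and $\gamma\geq\frac18$.

The $n^2$ concatenations of two words of the code are distinct and form a UD code. Its section at the core $10^g1$ is the bayonet code
\begin{align}
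S_g=\{(i,j'):(i,j),(i',j')\in S,\;j+i'=g\}.
\end{align}
Let $\varphi(x)=|S_{\lfloor x\rfloor}|$ for $x\geq0$. Summing over the $n^2$ concatenations gives
\begin{align}
\int_0^\infty\varphi(x)\,dx=n^2,\qquad\int_0^\infty x\varphi(x)\,dx=n\ell,\\
\gamma\int_0^\infty\varphi(x)^2\,dx\leq\sum_g\ell(S_g)=n\ell.
\end{align}
With $R=3\ell/n$, the Cauchy--Schwarz inequality yields
\begin{align}
2n\ell&=\int_0^\infty(R-x)\varphi(x)\,dx\nonumber\\
&\leq\int_0^R(R-x)\varphi(x)\,dx\leq\sqrt{\frac{R^3}{3}\cdot\frac{n\ell}{\gamma}}.
\end{align}
This is equivalent to $\frac49\gamma\leq(\ell/n^2)^2$. Taking the infimum over $S$ gives $\frac49\gamma\leq\gamma^2$, and we divide by $\gamma>0$.
\end{IEEEproof}

\subsection{Asymptotic Converse}

Let $Q$ be a distribution, and let $H$ be its entropy in nats. Denote by $D_m$ the I-divergence of the Tunstall code of size $2^m$, and by $D_m^*$ the least I-divergence of a UD code of this size. Define
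\begin{align}
K:=\log_2\frac{H}{e\,q_0q_1}.
\end{align}
The first statement below is the known asymptotic cost of Varn codes, see \cite{savari,choi}. We derive it along the way.

\begin{proposition}\label{prop:asymptotic}
If $\beta$ is irrational, then $D_m\to K$ and
\begin{align}
\liminf_{m\to\infty}D_m^*\geq K-\log_2\frac{1.13}{q_0}.\label{eq:converse}
\end{align}
Moreover, $\limsup_{m\to\infty}(D_m-D_m^*)<0.37$.
\end{proposition}
\begin{IEEEproof}
Let $a=-\ln q_0$. The cost of a letter drawn from $Q$ is nonarithmetic with mean $H/a$, and its renewal measure puts the mass $Q(u)=e^{-ac(u)}$ at $c(u)$ for each word $u$. Let $g(s)$ be a polynomial for $s>0$ and zero otherwise. The key renewal theorem \cite[Sec.~XI.1]{feller}, applied to the directly Riemann integrable function $g(s)e^{-as}$, states that
\begin{align}
\lim_{t\to\infty}e^{-at}\sum_ug\bigl(t-c(u)\bigr)=\frac aH\int_0^\infty g(s)e^{-as}\,ds.\label{eq:renewal}
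\end{align}

Suppose that all codes of some class satisfy
\begin{align}
a\bigl[|\X|t-c(\X)\bigr]\leq\bigl(C+o(1)\bigr)e^{at}\label{eq:class}
\end{align}
uniformly as $t\to\infty$. Choose $t$ such that $Ce^{at}=N$. By \eqref{eq:cost}, the codes of size $N$ in the class satisfy
\begin{align}
\kl(U_\X\Vert Q)\geq\log_2\frac1{eC}-o(1)\quad\text{as }N\to\infty.\label{eq:legendre}
\end{align}

\emph{Tunstall codes.} By \eqref{eq:renewal} with $g(s)=s^+$, we have $aG(t)e^{-at}\to C_0:=q_0q_1/H$. So \eqref{eq:tunstall} and \eqref{eq:legendre} give $D_m\geq K-o(1)$. Put $\xi=e^{at_N}/N$. The equality case of \eqref{eq:tunstall} gives
\begin{align}
D_m\ln2=\ln\xi-\bigl(C_0+o(1)\bigr)\xi\leq\ln\frac1{eC_0}+o(1).
\end{align}
Hence $D_m\to K$.

\emph{UD codes.} For $\beta\leq5$, \eqref{eq:converse} follows from Prop.~\ref{prop:main}. Let $\beta>5$, so that $q_0>\frac34$ and $a<0.29$. Consider a section $\X_z$ with $n$ pairs and put $s=t-c(z)$. By Prop.~\ref{prop:bayonet}, its contribution to $|\X|t-c(\X)$ is
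\begin{align}
n(s+\tfrac12)-\ell(\X_z)\leq n(s+\tfrac12)-\tfrac49n^2\leq\tfrac9{16}(s+\tfrac12)^2.
\end{align}
For $s\leq0$, the contribution is at most zero. Let $g(s)=\frac9{16}(s+\frac12)^2$ for $s>0$ and $g(s)=0$ otherwise. The cores are $1$ and the words $1u1$. Therefore, for $t\geq0$,
\begin{align}
|\X|t-c(\X)\leq t+g(t-\beta)+\sum_ug\bigl(t-2\beta-c(u)\bigr).
\end{align}
We have $\int_0^\infty(s+\frac12)^2e^{-as}\,ds\leq2e^{a/2}/a^3$ and $q_1e^{a/2}=2\sinh(a/2)$. By \eqref{eq:renewal}, the bound \eqref{eq:class} holds for all UD codes with
\begin{align}
C=\frac98\cdot\frac{\sinh(a/2)}{a/2}\cdot\frac{q_1}{H}\leq\frac{1.13}{q_0}\,C_0.
\end{align}
Now \eqref{eq:legendre} gives \eqref{eq:converse}.

\emph{Uniform bound.} For $q_0\geq0.88$, we have $\log_2(1.13/q_0)<0.37$. For $q_0\leq0.88$, we use $D_m^*\geq0$, which follows from \eqref{eq:mcmillan} and Jensen's inequality. Write $H/(q_0q_1)=\psi(q_0)+\psi(q_1)$, where
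\begin{align}
\psi(q)=\frac{-\ln q}{1-q}=\int_0^1\frac{dv}{1-v+vq}
\end{align}
is convex. Thus $K$ is nondecreasing in $q_0\geq\frac12$. At $q_0=0.88$, it equals $0.354\ldots$
\end{IEEEproof}

The bound \eqref{eq:converse} improves on $D_m^*\geq0$ only for $q_0$ above roughly $0.88$. As $q_1\to0$, the constant $K$ grows like $\log_2\ln(1/q_1)$, while our bound on the gain tends to $\log_21.13<0.18$ bits.

\subsection{The Remaining Case}

We have not decided whether Tunstall codes are exactly optimal for $\beta>5$. A proof for all targets would have to sharpen Prop.~\ref{prop:bayonet} to $\gamma=\frac12$.

To see this, suppose that a bayonet code $S$ has $\ell(S)<|S|^2/2$. For an integer $M\geq1$, consider the pairs $(Mi+r,Mj)$ with $(i,j)\in S$ and $0\leq r<M$. They form a bayonet code, because $r$ can be read off modulo $M$ from the run of zeros before each one. This code has $M|S|$ pairs, and its value of $\ell$ is $M^2\ell(S)$. By discarding fewer than $|S|$ pairs, we obtain, for some $\delta>0$ and every large $N$, a UD code of $N$ words that contain $N$ ones and at most $(\frac12-\delta)N^2$ zeros in total. For $\beta=N$, its cost is at most $(\frac32-\delta)N^2$, whereas $c(\T)=\frac32N(N-1)$.

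\emph{A UD matcher with less I-divergence per block than the Tunstall code needs a target with $q_1<q_0^5$, and one of its sections must violate the triangle property. Such a matcher exists if $\gamma<\frac12$.}

\end{document}
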